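\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,euscript}
\usepackage{hyperref}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\sC}{\EuScript{C}}
\newcommand{\sE}{\EuScript{E}}
\newcommand{\sH}{\EuScript{H}}
\newcommand{\sK}{\EuScript{K}}
\newcommand{\sL}{\EuScript{L}}
\newcommand{\sM}{\EuScript{M}}
\newcommand{\sN}{\EuScript{N}}
\newcommand{\sP}{\EuScript{P}}
\newcommand{\sR}{\EuScript{R}}
\newcommand{\sV}{\EuScript{V}}
\newcommand{\sY}{\EuScript{Y}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbF}{\mathbb{F}}
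\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Gram}{Gram}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{\textbf{A Converse to the Barvinok--Pataki Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large the rank of an extreme point can be when a positive operator on a Hilbert space is subject to an arbitrary, possibly infinite, family of linear constraints. The Barvinok--Pataki bound can be applied after compressing the constraints to any subspace, at the cost of adding its codimension. We prove that the best bound of this kind is always within a factor of two of the truth, and we give a criterion for the original bound to be exact. Both results follow from a formula for the generic facial dimension. In infinite dimensions we obtain a dichotomy: either only finitely many constraints survive on some subspace of finite codimension, and the extreme points have bounded rank, or a generic positive trace-class operator is both injective and extreme. In finite dimensions, we show that the Gram spectrahedron of almost every sum of squares of degree at least six attains the Barvinok--Pataki bound in any number of variables, with one possible exception. The Hermitian analogue holds without exception from degree four on. We also find the exact maximal ranks in problems from statistics and quantum mechanics.
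\end{abstract}

\tableofcontents

\section{Introduction}

Let $\{\bA_\alpha\}_{\alpha\in A}$ be a family of bounded self-adjoint operators on a separable Hilbert space $\sH$ over $\bbF=\bbR$ or $\bbC$. Every choice of real data $c=(c_\alpha)_{\alpha\in A}$ determines a \emph{spectrahedron} $\sC(c)$, consisting of the positive trace-class operators $\bP$ with
\[
\Tr \bA_\alpha\bP=c_\alpha\qquad(\alpha\in A).
\]
If there are $m$ constraints, the rank $r$ of an extreme point satisfies $r(r+1)/2\le m$ over $\bbR$ and $r^2\le m$ over $\bbC$. This is the bound of Barvinok and Pataki \cite{barvinok,pataki}, on which low-rank methods in semi-definite optimization rest \cite{burer}. Waghmare and Panaretos \cite{wp} characterized the extreme points in arbitrary dimension and derived the bound from their characterization. They then used it to reduce infinite-dimensional problems in statistics and quantum mechanics to searches over operators of low rank.

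Their characterization decides whether a given operator is extreme. It leaves open which ranks actually occur, and hence how far such reductions can be pushed. When can the Barvinok--Pataki bound be improved? And when does any rank bound survive if there are infinitely many constraints?

Sharpness has mostly been studied one family at a time. The bound is attained for correlation matrices \cite{loewy,grone,li}, and infinite correlation matrices can be extreme with any rank \cite{kiukas}. Generic constraints are treated in \cite{nie}, and the algebraic problem behind prescribed real diagonal blocks is solved in \cite{ccg}. For bipartite quantum states with given marginals, the question goes back to \cite{parthasarathy,rudolph}, and recent constructions can be found in \cite{bala}. For the Gram spectrahedra that parametrize representations of a form as a sum of squares, Scheiderer \cite{scheiderer} proved sharpness in two variables, answering a question from \cite{cpsv}. It also holds for ternary quartics \cite{vill}.

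We give an answer that applies to every family of constraints. Write $\beta(m)$ for the Barvinok--Pataki bound, and $m_s$ for the least number of linearly independent constraints that remain after compression to a subspace of codimension at most $s$. We prove that the supremum $R$ of the ranks of extreme points of the sets $\sC(c)$ satisfies
\begin{equation}\label{eqn:main}
\inf_{h\ge0}\big[h+\beta(m_{2h})\big]\ \le\ R\ \le\ \inf_{h\ge0}\big[h+\beta(m_{h})\big].
\end{equation}
The upper bound is elementary, and our main result is the lower bound. The two differ by at most a factor of two. Up to this factor, therefore, a shortage of constraints on a large subspace is the only possible reason for a rank bound that holds for all data. With finitely many constraints, the rank $R$ occurs for almost all feasible data.

The two sides of \eqref{eqn:main} often coincide, and sharpness can then be proved without constructing any extreme point. In this way we extend Scheiderer's sharpness theorem to any number of variables. The cases we do not settle are real quartics and real sextics in five variables.

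Our proof differentiates a family of operators of maximal rank. This is a classical device, found in Terracini's lemma and in the work of Flanders \cite{flanders}. The resulting formula resembles Schofield's for general representations of quivers \cite{schofield}, and the factor of two resembles that between the commutative and noncommutative ranks of a matrix space \cite{fortin}. None of these results is used below.

Section \ref{sec:background} fixes notation and recalls the characterization of extreme points. The general theory is developed in Section \ref{sec:results}. Section \ref{sec:gram} treats Gram spectrahedra, where the question becomes one of equality in the Hadamard rank inequality. Section \ref{sec:applications} returns to the statistical and quantum mechanical problems of \cite{wp}.

\section{Background and Notation}\label{sec:background}

We write $\sR(\bT)$ and $\sN(\bT)$ for the range and null space of an operator, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms, and $\sP_1$ for the cone of positive trace-class operators with the trace norm. Subspaces of $\sH$ are always closed. The orthogonal projection onto $\sK$ is $\bPi_\sK$, and the \emph{compression} of $\bA$ to $\sK$ is $\bPi_\sK\bA\bPi_\sK$. An \emph{$r$-frame} is an injective linear map $\bV:\bbF^r\to\sH$.

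The self-adjoint $r\times r$ matrices form a real vector space of dimension
\[
\tau(r)=\tfrac12r(r+1)\quad(\bbF=\bbR),\qquad \tau(r)=r^2\quad(\bbF=\bbC).
\]
Let $\beta(m)$ be the largest integer $r\ge0$ with $\tau(r)\le m$, and let $\beta(\infty)=\infty$.

Let $\sL$ be the real linear span of the constraints $\bA_\alpha$. Each $\bP\in\sP_1$ lies in exactly one of the sets $\sC(c)$, and we call $\bP$ \emph{extreme} if it is an extreme point of that set. By \cite[Theorem 3.1]{wp}, the operators $\bT$ with $\bP\pm\bT\succeq\bzero$ are exactly those of the form $\sqrt\bP\bX\sqrt\bP$, where $\bX$ is a self-adjoint contraction with range in $\overline{\sR(\bP)}$. The Hahn--Banach theorem then gives the following criterion.

\begin{theorem}[{\cite[Theorem 3.3]{wp}}]\label{thm:wp}
An operator $\bP\in\sP_1$ is extreme iff $\sqrt\bP\sL\sqrt\bP$ is dense in the self-adjoint trace-class operators with range in $\overline{\sR(\bP)}$.
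\end{theorem}

For any subspace $\sK$ and any finite-dimensional subspace $\sV$, put
\[
m(\sK)=\dim_\bbR\,\bPi_\sK\sL\bPi_\sK,\qquad \varphi(\sV)=\tau(\dim\sV)-m(\sV).
\]
Then $\varphi(\sV)$ is the dimension of the space of self-adjoint $\bT$ with $\sR(\bT)\subset\sV$ and $\Tr\bA\bT=0$ for all $\bA\in\sL$. It is the \emph{facial dimension} of every positive operator with range $\sV$, and such an operator is extreme iff $\varphi(\sV)=0$. Both $m$ and $\varphi$ are monotone under inclusion.

If $\bV$ is a frame with range $\sV$, then $m(\sV)=\dim\bV^\ast\sL\bV$. The $r$-frames that maximize this dimension form an open and dense set of maps $\bbF^r\to\sH$. Indeed, maximality is witnessed by a nonzero minor, which is a polynomial along every real line through the given frame.

\section{Problem Statement and Results}\label{sec:results}

We wish to determine
\[
R=\sup\{\rank\bP:\bP\in\sP_1\text{ is extreme}\}
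\]
in terms of the numbers $m_s=\min\{m(\sK):\codim\sK\le s\}\in\{0,1,\dots,\infty\}$. Note that $m_0=\dim\sL$.

\subsection{Compressions and the Barvinok--Pataki Bound}

Monotonicity gives, for every $\sK$ and every finite-dimensional $\sV$,
\begin{equation}\label{eqn:easy}
\varphi(\sV)\ \ge\ \varphi(\sV\cap\sK)\ \ge\ \tau\big(\dim(\sV\cap\sK)\big)-m(\sK).
\end{equation}
Each subspace therefore provides a bound of its own.

\begin{lemma}\label{lem:upper}
We have $R\le R^\ast$, where $R^\ast=\inf_{s\ge0}[s+\beta(m_s)]$.
\end{lemma}

\begin{proof}
Let $\bP$ be extreme, and let $\sV$ be spanned by finitely many of its eigenvectors with positive eigenvalues. Every sufficiently small self-adjoint $\bT$ with range in $\sV$ satisfies $\bP\pm\bT\succeq\bzero$, so $\varphi(\sV)=0$. By \eqref{eqn:easy}, $\dim\sV-\codim\sK\le\dim(\sV\cap\sK)\le\beta(m(\sK))$ for every $\sK$ of finite codimension.
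\end{proof}

\subsection{General Formula for the Facial Dimension}

For finite $r\le\dim\sH$, let $\varphi_r$ be the minimum of $\varphi(\sV)$ over subspaces of dimension $r$. This is also the generic value. We show that when it is positive, \eqref{eqn:easy} becomes an equality for a subspace $\sK$ whose codimension is tightly controlled.

\begin{theorem}[Generic Facial Dimension]\label{thm:structure}
Suppose that $\varphi_r>0$. Then there are an integer $0\le h<r$ and a nonempty open set of $r$-frames with the following property. For each $\bV$ in this set, there is an $\bO\in\sL$ whose null space $\sK$ satisfies
\[
\codim\sK=2h,\qquad \dim(\sR(\bV)\cap\sK)=r-h,\qquad \varphi_r=\tau(r-h)-m(\sK).
\]
\end{theorem}

We use one elementary fact. If $\varepsilon\mapsto\bT_\varepsilon$ is a norm-differentiable family of operators of constant finite rank, with derivative $\bT'$ at $0$, then
\begin{equation}\label{eqn:tangent}
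\bT'\sN(\bT_0)\subset\sR(\bT_0).
\end{equation}
To see this, suppose that $\bT_0u=0$ and $\bT'u\notin\sR(\bT_0)$, and let $\bT_0x_1,\dots,\bT_0x_k$ be a basis of $\sR(\bT_0)$. Then $\bT_\varepsilon x_1,\dots,\bT_\varepsilon x_k,\bT_\varepsilon u/\varepsilon$ are independent for small $\varepsilon\ne0$, so the rank is not constant.

\begin{proof}[Proof of Theorem \ref{thm:structure}]
Let $\mu=\tau(r)-\varphi_r$, the largest value of $\dim\bV^\ast\sL\bV$ over $r$-frames. Consider the pairs $(\bV,\bO)$ consisting of an $r$-frame and an element of $\sL$ such that
\[
\dim\bV^\ast\sL\bV=\mu\quad\text{and}\quad\bV^\ast\bO\bV=\bzero.
\]
Such pairs exist, since $\bO=\bzero$ is allowed. Let $h\le r$ be the maximum of $\rank\bO\bV$ over them, and call a pair \emph{optimal} if it attains $h$. Fix any optimal pair, and put
\[
\sK=\sN(\bO),\qquad\sE=\sN(\bO\bV)\subset\bbF^r,\qquad\sY=\sR(\bO\bV).
\]
Then $\dim\sY=h$, and $\sR(\bV)\cap\sK=\bV\sE$ has dimension $r-h$.

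\emph{Step 1: optimal pairs can be deformed.} Choose $\bA_1,\dots,\bA_\mu\in\sL$ so that the matrices $\bV^\ast\bA_i\bV$ form a basis of $\bV^\ast\sL\bV$. For $\bW$ near $\bV$, the matrices $\bW^\ast\bA_i\bW$ remain independent. By maximality of $\mu$, they form a basis of $\bW^\ast\sL\bW$. Subtracting a small combination of the $\bA_i$ from $\bO$ therefore completes $\bW$ to a pair of the above kind. This pair is optimal, because rank is lower semicontinuous. So the frames of optimal pairs form an open set.

More precisely, take any linear $\bZ:\bbF^r\to\sH$ and any $\bB\in\sL$ with $\bV^\ast\bB\bV=\bzero$. For small real $\varepsilon$, there are unique real numbers $a_i(\varepsilon)$ such that
\[
\bV_\varepsilon=\bV+\varepsilon\bZ,\qquad\bO_\varepsilon=\bO+\varepsilon\bB-\textstyle\sum_ia_i(\varepsilon)\bA_i
\]
satisfy $\bV_\varepsilon^\ast\bO_\varepsilon\bV_\varepsilon=\bzero$. The $a_i$ solve a linear system of full column rank with polynomial coefficients. They are thus smooth, and they vanish at $0$. The pairs $(\bV_\varepsilon,\bO_\varepsilon)$ are optimal for small $\varepsilon$. The derivative $\bO'=\bB-\sum_ia_i'(0)\bA_i$ lies in $\sL$ and satisfies
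\begin{equation}\label{eqn:derivative}
\bV^\ast\bO'\bV=-(\bZ^\ast\bO\bV+\bV^\ast\bO\bZ).
\end{equation}
If the right side vanishes, then all $a_i'(0)$ vanish and $\bO'=\bB$.

\emph{Step 2: $h<r$.} As $\bZ$ varies, $\bZ^\ast\bO\bV$ runs through all $r\times r$ matrices that vanish on $\sE$. Hence the right side of \eqref{eqn:derivative} runs through the space $\sM$ of self-adjoint matrices with zero compression to $\sE$. It follows that
\[
\tau(r)-\tau(r-h)=\dim\sM\le\mu<\tau(r),
\]
so $h<r$ and $\sE\neq\{0\}$.

\emph{Step 3: $\codim\sK=2h$.} Let $z\in\sY^\perp$, and let $u\in\sE$ be a unit vector. Take $\bB=\bzero$, and let $\bZ$ send $u$ to $z$ and vanish on $u^\perp$. Then $\bV^\ast\bO\bZ=\bzero$, so $\bO'=\bzero$. The family $\bO_\varepsilon\bV_\varepsilon$ has constant rank $h$ and derivative $\bO\bZ$. By \eqref{eqn:tangent}, $\bO z=\bO\bZ u\in\sY$. Thus $\bO$ maps $\sY^\perp$ into $\sY$. It maps onto $\sY$, because $\bV^\ast\bO\bV=\bzero$ says that $\sR(\bV)\subset\sY^\perp$. Moreover, $\sK=\sR(\bO)^\perp\subset\sY^\perp$. So $\sK$ has codimension $h$ in $\sY^\perp$ and codimension $2h$ in $\sH$.

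\emph{Step 4: the value of $m(\sK)$.} Step 3 applies to every optimal pair. Hence $\bO_\varepsilon$ has constant rank $2h$ in every deformation from Step 1. By \eqref{eqn:tangent}, $\bO'\sK\subset\sK^\perp$, that is, $\bO'$ belongs to
\[
\sL_0=\{\bA\in\sL:\bPi_\sK\bA\bPi_\sK=\bzero\}.
\]
Taking $\bZ=\bzero$ shows that $\sL_0$ contains the kernel of the map $\bA\mapsto\bV^\ast\bA\bV$ on $\sL$. Letting $\bZ$ vary shows that $\bV^\ast\sL_0\bV\supset\sM$. The reverse inclusion holds because $\bV\sE\subset\sK$. Consequently,
\[
m(\sK)=\dim\sL/\sL_0=\mu-\dim\sM=\tau(r-h)-\varphi_r.\qedhere
\]
\end{proof}

\begin{theorem}[Converse to the Barvinok--Pataki Bound]\label{thm:converse}
For every family of constraints,
\[
\tfrac12R^\ast\ \le\ \inf_{h\ge0}\big[h+\beta(m_{2h})\big]\ \le\ R\ \le\ R^\ast.
\]
In particular, there is an extreme operator of rank $r$ whenever $m_{2h}\ge\tau(r-h)$ for all $0\le h<r$.
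\end{theorem}

\begin{proof}
The first inequality follows from $h+\beta(m_{2h})\ge\frac12[2h+\beta(m_{2h})]$, and the last is Lemma \ref{lem:upper}. Let $r\geq 1$ be an integer not exceeding the infimum. This is the same as saying that $m_{2h}\ge\tau(r-h)$ for $0\le h<r$. The case $h=0$ gives $r\le\dim\sH$. If $\varphi_r$ were positive, Theorem \ref{thm:structure} would give $m_{2h}\le m(\sK)<\tau(r-h)$ for some $h<r$. So $\varphi_r=0$.
\end{proof}

Either side of \eqref{eqn:main} can be exact while the other is not.

\begin{example}[Prescribed Rows]
Let $\dim\sH=\infty$, let $\sE$ be a subspace of dimension $a$, and let $\sL$ consist of all self-adjoint operators with zero compression to $\sE^\perp$. Then $m_s=\infty$ for $s<a$, while $m_a=0$ and $\varphi(\sE)=0$. Thus $R=R^\ast=a$, and the lower bound in \eqref{eqn:main} is $\lceil a/2\rceil$.
\end{example}

\begin{example}[Two Diagonal Blocks]
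Let $\sL$ consist of the block-diagonal self-adjoint operators on $\bbF^a\oplus\bbF^a$. A subspace of dimension greater than $a$ contains a nonzero vector from each summand, and their symmetrized tensor product is annihilated by $\sL$. Hence $R\le a$. Given $\sK$, choose a basis of it among the projections of the coordinate vectors, with $k_i$ vectors from block $i$. Then $m(\sK)\ge\tau(k_1)+\tau(k_2)$, so $m_s\ge2\tau(a-s/2)$ for $s\le2a$. The lower bound in \eqref{eqn:main} therefore equals $R=a$, whereas $R^\ast\sim\sqrt2\,a$. The same estimate shows that the lower bound becomes false for large $a$ if $m_{2h}$ is replaced by $m_{\lfloor\lambda h\rfloor}$ with any fixed $\lambda<2$.
\end{example}

\subsection{Infinite Number of Constraints}

We can now say exactly when a rank bound survives infinitely many constraints. When it does not, extreme points of full rank are the rule.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
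Let $\dim\sH=\infty$. Exactly one of the following holds.
\begin{enumerate}
\item Some subspace $\sK$ of finite codimension has $m(\sK)<\infty$, and every extreme operator has rank at most $R^\ast<\infty$.
\item There is no such subspace, extreme operators of every finite rank exist, and the injective extreme operators form a dense $G_\delta$ subset of $\sP_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
If such a subspace exists, apply Lemma \ref{lem:upper}. Otherwise all $m_s$ are infinite, and Theorem \ref{thm:converse} gives $\varphi_r=0$ for every $r$. Let $\bY$ run through a countable set of finite-rank operators that is dense in the self-adjoint trace class. For $k\ge1$, set
\[
G(\bY,k)=\big\{\bP\in\sP_1:\|\sqrt\bP\bA\sqrt\bP-\bY\|_1<1/k\text{ for some }\bA\in\sL\big\}.
\]
By Theorem \ref{thm:wp}, the intersection of these sets consists precisely of the injective extreme operators. Each set is open, by the Powers--St{\o}rmer inequality $\|\sqrt{\bP}-\sqrt{\bP'}\|_2^2\le\|\bP-\bP'\|_1$ \cite{powers}.

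Each set is also dense. Any element of $\sP_1$ can be approximated by $\bW\bW^\ast$, where $\bW$ is a frame whose range contains $\sR(\bY)$. There are frames $\bV$ arbitrarily close to $\bW$ whose range $\sV$ has $\varphi(\sV)=0$. For $\bP=\bV\bV^\ast$, the space $\sqrt\bP\sL\sqrt\bP$ then contains $\bPi_\sV\bY\bPi_\sV$, which tends to $\bY$ as $\bV\to\bW$. Baire's theorem completes the proof.
\end{proof}

\subsection{Finite Number of Constraints}

Now let the constraints be linearly independent operators $\bA_1,\dots,\bA_m$. The feasible data then form a convex cone with nonempty interior in $\bbR^m$. Although $R$ was defined as a supremum over all data, it is the typical value.

\begin{theorem}[Typical Data]\label{thm:typical}
For Lebesgue-almost every $c$ with $\sC(c)\neq\varnothing$, the set $\sC(c)$ has an extreme point of rank $R$. If $\dim\sH<\infty$, then for almost every such $c$ the ranks of its extreme points are exactly the integers from $\min_{\bP\in\sC(c)}\rank\bP$ to $R$.
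\end{theorem}

\begin{proof}
For $\dim\sH<\infty$ we argue as in \cite[Theorem 5.3]{scheiderer}. Given $r\le R$, let $D_r$ be the set of vectors $(\Tr\bV^\ast\bA_i\bV)_{i=1}^m$, where $\bV$ ranges over the $r$-frames with $\varphi(\sR(\bV))=0$. These frames are dense, so $c\in\overline{D_r}$ whenever $\sC(c)$ has an element of rank at most $r$. As $D_r$ is semialgebraic, $\overline{D_r}\setminus D_r$ has dimension less than $m$ \cite[Proposition 2.8.13]{bcr}. Finally, a nonempty $\sC(c)$ is closed and contains no line, so it has an extreme point, whose rank is at most $R$. Both claims follow.

For $\dim\sH=\infty$, take increasing finite-dimensional subspaces $\sH_n$ with dense union, all containing the range of some extreme operator of rank $R$. The data that are feasible on some $\sH_n$ form a dense convex subset of the feasible cone. They therefore exhaust it up to a null set, and it remains to apply the preceding argument on each $\sH_n$.
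\end{proof}

The hypothesis of Theorem \ref{thm:converse} is often easy to verify.

\begin{corollary}[Criteria for Exactness]\label{cor:criteria}
We have $R=\beta(m)$ in each of the following cases.
\begin{enumerate}
\item Every nonzero element of $\sL$ has infinite rank.
\item The $\bA_i$ are Hilbert--Schmidt orthonormal and $4\beta(m)\,\|\sum_i\bA_i^2\|\le m$.
\item We have $4\beta(m)\le\dim\sH<\infty$, and $\sL$ is invariant under conjugation by a group of unitary operators acting irreducibly on $\sH$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) An operator with zero compression to a subspace of finite codimension has finite rank. So $m_s=m$ for all $s$.

(2) Put $r=\beta(m)$, and let $\codim\sK\le2h$ with $h<r$. The Gram matrix of the compressions of the $\bA_i$ lies between $\bzero$ and $\bI$, so its rank is at least its trace. Thus
\[
m(\sK)\ge\sum_i\|\bPi_\sK\bA_i\bPi_\sK\|_2^2\ge m-2\Tr\Big[\bPi_{\sK^\perp}\sum_i\bA_i^2\Big]\ge m\Big(1-\frac hr\Big)\ge\tau(r-h).
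\]

(3) The operator $\sum_i\bA_i^2$ is the same for all orthonormal bases of $\sL$, so it commutes with the group. Being self-adjoint with trace $m$, it equals $(m/\dim\sH)\bI$, and (2) applies.
\end{proof}

\section{Gram Spectrahedra and Hadamard Rank Inequality}\label{sec:gram}

Let $\sH$ be the space of forms of degree $d$ in $n\ge2$ real variables with coefficients in $\bbF$, under any inner product. Put
\[
N_d(n)=\binom{n+d-1}{d},\qquad N=N_d(n),\qquad M=N_{2d}(n).
\]
Let $f\otimes f$ denote the positive rank-one operator associated with $f\in\sH$. An operator $\bP=\sum_{i=1}^rf_i\otimes f_i$ defines the covariance kernel $P(x,y)=\sum_if_i(x)\overline{f_i(y)}$. Prescribing its variance $P(x,x)=F(x)$, a real form of degree $2d$, imposes $M$ independent constraints. The resulting set is the \emph{Gram spectrahedron} $\Gram_\bbF(F)$. Its least rank is the \emph{length} of $F$, the least $r$ for which $F=\sum_{i=1}^r|f_i|^2$. Here
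\[
m(\sK)=\dim_\bbF\Span\{f\bar g:f,g\in\sK\}.
\]
In particular, $m(\sR(\bP))$ is the rank of the Hadamard product $P\odot\overline P=|P|^2$. As for the correlation matrices in \cite[Section 4]{wp}, extremality is equality in the Hadamard rank inequality
\[
\rank(P\odot\overline P)\le\tau(\rank P).
\]
The left side cannot exceed $M$. We show that this is the only obstruction to equality.

\begin{theorem}[Gram Spectrahedra]\label{thm:gram}
Suppose that $\bbF=\bbC$ and $d\ge2$, or that $\bbF=\bbR$, $d\ge3$ and $(n,d)\ne(5,3)$. If $\tau(r)\le M$, then the products $f_i\bar f_j$ of $r$ generic forms of degree $d$ span a space of dimension $\tau(r)$. For almost every sum of squares $F$ of degree $2d$, the ranks of the extreme points of $\Gram_\bbF(F)$ are exactly the integers from the length of $F$ to $\beta(M)$.
\end{theorem}

By Theorem \ref{thm:structure}, this statement about generic subspaces reduces to a much weaker estimate for arbitrary ones.

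\begin{lemma}\label{lem:sumset}
Let $\sK\subset\sH$ have dimension $k\ge1$. Then $m(\sK)\ge2k-1$ and $m(\sK)\ge Mk^2/N^2$. Moreover, there is a $\nu\le n$ with $k\le N_d(\nu)$ such that
\[
\textup{(a)}\quad m(\sK)\ge\nu k-\binom\nu2,\qquad\qquad\textup{(b)}\quad m(\sK)\ge\frac{N_{2d}(\nu)}{N_d(\nu)^2}\,k^2.
\]
\end{lemma}

\begin{proof}
Make a generic real change of variables, and let $S$ be the set of the $k$ exponents of lexicographically leading monomials of elements of $\sK$. Conjugation preserves leading monomials, so $m(\sK)\ge|S+S|\ge2k-1$.

By Galligo's theorem \cite[Section 15.9]{eisenbud}, this set of monomials is stable under replacing a factor $x_j$ by $x_i$ with $i<j$. If $x_\nu$ is the last variable that occurs, the set therefore contains $x_1^{d-1}x_i$ for all $i\le\nu$. So $S$ has affine dimension $\nu-1$. Freiman's lemma \cite[Lemma 5.13]{taovu} states that such a set has $|S+S|\ge\nu|S|-\binom\nu2$, which is (a).

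For (b), choose a probability vector $p\in\bbR^\nu$ uniformly from the simplex. Given $p$, let $X$ and $X'$ be independent multinomial vectors with $d$ trials and probabilities $p$. By the Dirichlet integral, $X$ is uniform on the exponents of degree $d$ in $\nu$ variables. For the same reason, $X+X'$ is uniform on those of degree $2d$. Jensen's inequality gives
\[
\frac{|S+S|}{N_{2d}(\nu)}\ge\mathbb P(X\in S,\,X'\in S)=\mathbb E\big[\mathbb P(X\in S\mid p)^2\big]\ge\frac{k^2}{N_d(\nu)^2}.
\]
Finally, the ratio
\begin{equation}\label{eqn:ratio}
\frac{N_d(\nu)^2}{N_{2d}(\nu)}=\prod_{i=1}^{\nu-1}\Big(1+\frac{d^2}{i(2d+i)}\Big)
\end{equation}
is nondecreasing in both $\nu$ and $d$. So (b) implies $m(\sK)\ge Mk^2/N^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gram}]
By monotonicity and Theorem \ref{thm:typical}, it suffices to prove that $\varphi_r=0$ for $r=\beta(M)$. Suppose otherwise. Theorem \ref{thm:structure} gives $\sV=\sR(\bV)$, $\sK$ and $h$ such that, with $j=r-h\ge1$,
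\begin{equation}\label{eqn:bad}
\dim(\sV\cap\sK)=j,\qquad k=\dim\sK=N-2h,\qquad m(\sK)<\tau(j).
\end{equation}
Here $h\ge1$, since $m(\sH)=M\ge\tau(r)$.

\emph{The main case.} If $\bbF=\bbC$ and $N\ge2r$, then $k/N\ge j/r$. If $\bbF=\bbR$ and $N\ge2r+1$, then
\[
\frac{k^2}{N^2}\ge\frac{(2j+1)^2}{(2r+1)^2}=\frac{8\tau(j)+1}{8\tau(r)+1}\ge\frac{\tau(j)}{\tau(r)}.
\]
In both cases $m(\sK)\ge Mk^2/N^2\ge\tau(j)$, contradicting \eqref{eqn:bad}.

\emph{Two variables.} If $n=2$, then $m(\sK)\ge2k-1=M-4h$. This is at least $\tau(j)$ provided that $\tau(r)-\tau(j)\ge4h$. The latter can fail only if $j\le2$ over $\bbR$, or $j=1$ over $\bbC$. In those cases $2k-1\ge2j-1=\tau(j)$.

\emph{The remaining pairs.} Let $n\ge3$. Over $\bbC$, the main case applies if $N^2\ge4M$. This holds for $(n,d)=(9,2),(4,3),(3,4)$, and by \eqref{eqn:ratio} for all larger pairs. Of the other pairs, only $(5,2)$ and $(6,2)$ have $N<2r$. For these two we have $r=8$ and $11$, and $k=2j-1$. The bound $m(\sK)\ge2k-1$ then forces $j\ge4$.

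Over $\bbR$, the main case applies if $N^2\ge8M$. This holds for $(8,3)$, $(5,4)$, $(4,5)$, $(3,6)$ and all larger pairs. The main case also covers $(4,4)$, where $N=35$ and $r=17$. Apart from the excluded pair $(5,3)$, six pairs remain. They are listed here together with two numbers $\delta_3,\delta_4$ defined below.
\[
\begin{array}{c|cccccc}
(n,d)&(3,3)&(4,3)&(6,3)&(7,3)&(3,4)&(3,5)\\\hline
N&10&20&56&84&15&21\\
r&7&12&29&42&9&11\\
\delta_3&4&7&13&16&8&11\\
\delta_4&10&20&46&62&18&28
\end{array}
\]
We claim that $\sV$ can be chosen so that $j\ge5$. By \eqref{eqn:easy} and \eqref{eqn:bad}, a basis of $\sV\cap\sK$ satisfies a nonzero quadratic relation, of some rank $\rho\le j$. Extend scalars to $\bbC$. A relation of rank at most two factors, which is impossible for linearly independent forms. A relation of rank three or four can be written as $f_1f_2=f_3^2$ or $f_1f_2=f_3f_4$ with independent $f_i$. By unique factorization, these forms span, respectively,
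\[
\Span\{gu^2,guv,gv^2\}\qquad\text{or}\qquad\Span\{uw,uz,vw,vz\},
\]
where $u,v$ are independent forms of some degree $1\le i<d$, and $w,z$ are independent of degree $d-i$. Such spaces depend on at most
\begin{align*}
\delta_3&=\max_{1\le i\le d/2}\big[2(N_i(n)-2)+N_{d-2i}(n)-1\big],\\
\delta_4&=\max_{1\le i<d}\big[2(N_i(n)-2)+2(N_{d-i}(n)-2)\big]
\end{align*}
parameters. Containing a given $\rho$-dimensional space is a condition of codimension $\rho(N-r)$ on an $r$-dimensional space, and the table shows that $\delta_\rho<\rho(N-r)$. So the subspaces admitting a relation of rank at most four lie in a proper subvariety of the Grassmannian. The open set of real frames in Theorem \ref{thm:structure} is Zariski dense, and we can choose $\sV$ outside this subvariety. This proves the claim.

We finish with Lemma \ref{lem:sumset}. The conditions $k=N-2r+2j\le N_d(\nu)$ and $j<r$ leave only the following possibilities. The last two columns list the values of $j$ for which (a) or (b), rounded up to an integer, gives $m(\sK)\ge\tau(j)$.
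\[
\begin{array}{c|c|c|c|c|c}
\bbF&(n,d)&k&\nu&\text{(a)}&\text{(b)}\\\hline
\bbC&(5,2),(6,2)&2j-1&4&4,5&\\
&&&5&4,\dots,8&\\
&&&6&4,\dots,9&10\\\hline
\bbR&(3,3),(4,3)&2j-4&3&5,6&7\\
&&&4&5,\dots,11&\\\hline
\bbR&(6,3),(7,3)&\ge2j-2&3&5,6&\\
&&&4&5,\dots,11&\\
&&&5&5,\dots,16&17,18\\
&&&6&5,\dots,20&21,\dots,29\\\hline
\bbR&(7,3)&2j&7&5,\dots,25&26,\dots,41\\
\bbR&(3,4)&2j-3&3&5,\dots,8&\\
\bbR&(3,5)&2j-1&3&5,\dots,9&10
\end{array}
\]
For (a) it is enough to check the ends of each range, since $\tau$ is convex. For (b) it is enough to check the first value, since $k^2/\tau(j)$ increases with $j$ for the listed expressions for $k$. Every row contradicts \eqref{eqn:bad}.
\end{proof}

The method also reaches beyond the Barvinok--Pataki range. There it computes the degree two part of the algebra generated by generic forms, a question considered by Boij and Conca \cite{boij}.

\begin{corollary}[Generic Hadamard Rank]
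Let $\bbF=\bbR$ and $N^2>8M$. This holds for all $n\ge3$ if $d\ge6$, and for all $d\ge3$ if $n\ge8$. Then for every $r\le N$, a generic kernel $P$ of rank $r$ satisfies $\rank(P\odot P)=\min\{\tau(r),M\}$.
\end{corollary}

\begin{proof}
Only the case $\tau(r)>M$ is left. Let $0<x<r$ be the real number with $\tau(x)=M$, so that $N\ge2x+1$. Take $\sK$ and $h$ from Theorem \ref{thm:structure}. The computation in the main case, with $x$ in place of $r$, gives $m(\sK)\ge\tau((x-h)_+)$. By convexity,
\[
\varphi_r\le\tau(r-h)-\tau((x-h)_+)\le\tau(r)-M.
\]
The reverse inequality is trivial.
\end{proof}

\begin{remark}
The pair $(5,3)$ comes down to a single generic determinant of order $210$, which we have not evaluated. For real quartics, the main case gives only $R\ge\min\{\beta(M),\lfloor(N-1)/2\rfloor\}$, which is asymptotic to $\frac{\sqrt3}{2}\beta(M)$. Quartics do behave differently, as noted in \cite{boij}. In suitable complex coordinates, eight generic quadrics in four variables span a space containing all $x_ix_j$ with $i<j$. Their $36$ products then satisfy two relations and fail to span the $35$-dimensional space of quartics.
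\end{remark}

\section{Applications}\label{sec:applications}

\subsection{Principal Components from Incomplete Data}

In \cite[Section 5.1]{wp}, a process on $[0,1]$ is observed only on $q$ overlapping intervals. One knows the trace of its covariance operator and, for each interval, the compression of that operator to the span of $p$ functions supported there. The largest eigenvalue compatible with this information is sought among the extreme points, so their maximal rank determines the size of the search. Assume that the $qp$ functions are linearly independent, as happens for polynomial bases on intervals with distinct left endpoints. Then $m=1+q\tau(p)$, and we claim that for $q\ge4$,
\[
R=\Big\lfloor\sqrt{qp(p+1)+\tfrac94}-\tfrac12\Big\rfloor.
\]

Let $\codim\sK\le2h$. Among the projections of the $qp$ functions onto $\sK$, we can choose at least $qp-2h$ independent ones, say $k_i$ from interval $i$. Their symmetrized products within each interval are independent, and the identity on $\sK$ has infinite rank. Therefore
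\[
m(\sK)\ge1+\textstyle\sum_i\tau(k_i)\ge1+q\tau\big((p-2h/q)_+\big).
\]
For $x\ge0$, define $\rho(x)>0$ by $\tau(\rho(x))=1+q\tau(x)$. Then
\[
(2\rho+1)^2=9+4qx(x+1)\ge4(2x+1)^2,
\]
so $\rho'=q(2x+1)/(2\rho+1)\le q/2$. Hence $h+\beta(m_{2h})\ge\lfloor\rho(p)\rfloor=\beta(m)$ for all $h$, and the claim follows from Theorem \ref{thm:converse}. By Theorem \ref{thm:typical}, a search at any smaller rank misses extreme points for almost all data. Without the trace constraint, the corresponding statement can also be deduced from \cite{ccg}.

\subsection{Extreme Quantum Mechanical States}

For a particle on $[0,1]$, constraints on the moments of the position are multiplication operators, and a nonzero multiplication operator has infinite rank. If the trace and the first $k$ moments are prescribed, Corollary \ref{cor:criteria}(1) gives $R=\lfloor\sqrt{k+1}\rfloor$. In particular, the extreme states of rank two allowed in \cite[Section 5.2]{wp} do occur for almost all feasible values of the first three moments. If the entire position distribution is prescribed, the second alternative of Theorem \ref{thm:dichotomy} holds. It also holds for states of two infinite-dimensional systems with prescribed marginals.

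Finally, consider finitely many finite-level systems, and prescribe the reduced states on an arbitrary collection of subsystems, which may overlap. The constraint space is invariant under local unitaries, and these act irreducibly. By Corollary \ref{cor:criteria}(3), the rank bound $\lfloor\sqrt m\rfloor$ for this problem (compare \cite{chen}) is attained for almost all consistent marginals whenever it is at most a quarter of the total dimension. For example, if all two-body marginals of $n\ge6$ qubits are prescribed, the largest rank of an extreme state is almost always exactly
\[
\Big\lfloor\sqrt{1+3n+9\tbinom n2}\Big\rfloor.
\]

\end{document}
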